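\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Av}{\operatorname{Av}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}

\begin{document}

\title{Convergence of Split Federated Learning With Gradient Aggregation: A Two-Inequality Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Split Federated Learning with Gradient Aggregation (SFL-GA) saves downlink traffic by sending one averaged gradient to all clients, at the price of a bias that depends on where the model is cut. Liang \emph{et al.} bounded the average squared gradient norm of this scheme by estimating the client drift in terms of itself and solving the resulting inequality. This paper gives a shorter proof. We write one deterministic inequality for the global step and one for the local steps. When they are added, the local gradients cancel, and it remains only to take expectations of the bias and noise terms. The argument needs no drift lemma, recursion, or auxiliary sequence of models. It allows a larger learning rate than the original proof, lowers three of the four constants, and keeps the fourth. We also correct the printed statement and show by examples that each correction is necessary.
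\end{abstract}

\section{Introduction}
Edge devices often hold useful data but cannot afford to train a whole neural network. Split Federated Learning (SFL) \cite{Thapa} lets them train the first layers in parallel while a server trains the rest. The two sides exchange the activations at the cutting point, called smashed data, and the gradients of those activations.

To reduce this traffic, Liang \emph{et al.} \cite{Liang} introduced SFL with Gradient Aggregation (SFL-GA), where a single broadcast replaces the individual gradient messages. Their main result \cite[Theorem 2]{Liang} bounds the average squared gradient norm by an initialization term, a cutting point term, and two variance terms. The cutting point term then enters the objective of their resource management problem. The present paper is about the proof of that theorem.

\subsection{Related Work}
For the purpose of analysis, SFL-GA is local Stochastic Gradient Descent (SGD) with biased gradients. SFL without gradient aggregation was analyzed in \cite{Han}. The authors in \cite{Ajalloeian} treated biased SGD without local steps by expanding the squared distance between the true gradient and the mean direction, and we use the same expansion. Local steps add the difficulty of client drift, that is, the distance from a local model to the last global model.

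One line of work proves a separate lemma that bounds the drift by the global gradient. The authors in \cite{Scaffold} obtained it by unrolling a recursion, and those in \cite{FedNova} by solving an inequality with the drift on both sides. The proof in \cite{Liang} is of the latter kind. Such lemmas remain in use, e.g., \cite[Lemma D.10]{Morishita}.

A second line is the closest to this paper. Zhou and Cong \cite{Zhou} kept the negative squared norms of the local gradients in the descent estimate and used them to absorb the drift. Their variance terms exceed those of \cite{Liang} by a factor of the order of the number of local steps. The same idea appears in \cite{Huo} and in the work of Haddadpour \emph{et al.} \cite{FedCOM}, whose rates for unbiased gradients and equal client weights avoid that factor. The cancellation below is due to this line of work. Separating accumulated noise from accumulated mean directions by Young's inequality is also a known device \cite{Scaffold,Stich}.

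\subsection{Motivation and Contribution}
Proofs in both lines estimate the expectations of an inner product, a second moment, and the drift, and then collect coefficients. We arrange the cancellation so that it takes place directly between the two smoothness inequalities, before any expectation is taken. This gives the following results.
\begin{itemize}
\item \textbf{A deterministic one-round bound:} The sum of two inequalities bounds the squared global gradient by the decrease of the loss and by explicit bias and noise terms. The bound holds for arbitrary update directions.
\item \textbf{The full convergence theorem:} Taking expectations once gives the theorem of \cite{Liang}, with the constants $(4,4,4,5)$ replaced by $(2,2,4,4)$ and with a single, weaker condition on the learning rate.
\item \textbf{A precise statement:} We record two misprints in \cite[Theorem 2]{Liang} and the hypotheses that its proof uses, and we show that none of these points can be omitted.
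\end{itemize}

Section II recalls the training model, Section III states and discusses the results, and Section IV concludes. Appendices A and B contain the whole proof. The examples in Appendix C are not used in it.

Bold letters denote vectors, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are Euclidean, and $\E$ is the expectation over all mini-batches.

\section{System Model}
As in \cite{Liang}, a server and $N$ clients minimize a differentiable loss $F:\mathbb{R}^q\to\mathbb{R}$ with $F\ge F^*>-\infty$. Client $n$ has weight $\rho^n\ge0$, where $\sum_n\rho^n=1$. Training starts from a fixed model $\bw_1$ and uses a learning rate $\eta>0$. Round $t$ consists of $\tau\ge1$ local steps $i=0,\dots,\tau-1$ and one aggregation:
\begin{equation}\label{update}
\bw^n_{t,0}=\bw_t,\qquad
\bw^n_{t,i+1}=\bw^n_{t,i}-\eta\,\bg^n_{t,i},\qquad
\bw_{t+1}=\sum_{n=1}^N\rho^n\bw^n_{t,\tau}.
\end{equation}

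The cutting point $v$ divides the coordinates into a server-side block and a client-side block of size $\phi_t(v)$. Accordingly, $\bg^n_{t,i}=[\bg^{s,n}_{t,i};\bg^c_{t,i}]$, where the second block is computed from the broadcast gradient. In the model of \cite{Liang} this block is common to all clients, so the aggregation in \eqref{update} changes only the server side. We write $\bh^n_{t,i}$ for the full-batch version of $\bg^n_{t,i}$. Because of the broadcast, it may differ from $\nabla F(\bw^n_{t,i})$.

\section{Theoretical Analysis}
This section gives the one-round bound and the convergence theorem, and then compares the argument with earlier ones.

\subsection{Convergence Analysis}
Define the bias, the accumulated noise of a client, and the mean noise of a round by
\begin{equation}\label{errors}
\bb^n_{t,i}=\bh^n_{t,i}-\nabla F(\bw^n_{t,i}),\qquad
\bz^n_{t,i}=\sum_{j<i}\big(\bg^n_{t,j}-\bh^n_{t,j}\big),\qquad
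\be_t=\frac1\tau\sum_{n=1}^N\rho^n\bz^n_{t,\tau}.
\end{equation}
The average over clients and local steps is denoted by
\[
\Av[a^n_i]=\frac1\tau\sum_{n=1}^N\sum_{i=0}^{\tau-1}\rho^n a^n_i .
\]

Assumptions 1, 2, and 4 carry the same numbers as in \cite{Liang}. Assumption 3 is invoked there inside the proof.

\textbf{Assumption 1 ($L$-smoothness).} For all $\bx,\by$, we have $\|\nabla F(\by)-\nabla F(\bx)\|\le L\|\by-\bx\|$. Hence, by integration along a segment,
\begin{equation}\label{descent}
F(\by)-F(\bx)\le\langle\nabla F(\bx),\by-\bx\rangle+\tfrac L2\|\by-\bx\|^2 .
\end{equation}

\textbf{Assumption 2 (Mean and Variance).} The conditional mean of $\bg^n_{t,i}$, given the history before step $i$ of round $t$, is $\bh^n_{t,i}$. Moreover, $\E\|\bg^n_{t,i}-\nabla F(\bw^n_{t,i})\|^2\le\sigma^2$.

\textbf{Assumption 3 (Uncorrelated Clients).} For $n\ne m$, we have $\E\langle\bz^n_{t,\tau},\bz^m_{t,\tau}\rangle=0$.

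\textbf{Assumption 4 (Bounded Bias).} For a given non-decreasing function $\Gamma$, we have $\E\|\bb^n_{t,i}\|^2\le\Gamma(\phi_t(v))$.

The one-round bound needs only the first assumption and involves no probability.

\begin{lemma}\label{lem}
Let Assumption 1 hold and let $L\eta\tau\le\frac12$. For arbitrary vectors $\bg^n_{t,i}$ and $\bh^n_{t,i}$, the quantities defined by \eqref{update} and \eqref{errors} satisfy
\begin{equation}\label{round}
\begin{split}
\|\nabla F(\bw_t)\|^2\le{}&\frac{2\big(F(\bw_t)-F(\bw_{t+1})\big)}{\eta\tau}
-2\langle\nabla F(\bw_t),\be_t\rangle+4L\eta\tau\|\be_t\|^2\\
&+\Av\big[2\|\bb^n_{t,i}\|^2+8L^2\eta^2\|\bz^n_{t,i}\|^2\big].
\end{split}
\end{equation}
\end{lemma}
\begin{proof}
See Appendix \ref{appA}.
\end{proof}

Taking expectations in \eqref{round} and averaging over the rounds gives the main result.

\begin{theorem}\label{thm}
Let Assumptions 1--4 hold. If $L\eta\tau\le\frac12$, then for every $T\ge1$,
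\begin{equation}\label{main}
\frac1T\sum_{t=1}^T\E\|\nabla F(\bw_t)\|^2\le
\underbrace{\frac{2(F(\bw_1)-F^*)}{\eta\tau T}}_{\text{initialization}}
+\underbrace{\frac2T\sum_{t=1}^T\Gamma(\phi_t(v))}_{\text{cutting point}}
+\underbrace{4L\eta\sigma^2\sum_{n=1}^N(\rho^n)^2+4L^2\eta^2\sigma^2(\tau-1)}_{\text{variance}}.
\end{equation}
In particular, if $2L^2\eta^2\tau(\tau-1)\le\frac15$, with $L\eta\le\frac12$ in the case $\tau=1$, then the bound of \cite[Theorem 2]{Liang} holds:
\begin{equation}\label{orig}
\frac1T\sum_{t=1}^T\E\|\nabla F(\bw_t)\|^2\le
\frac{4(F(\bw_1)-F^*)}{\eta\tau T}
+\frac4T\sum_{t=1}^T\Gamma(\phi_t(v))
+4L\eta\sigma^2\sum_{n=1}^N(\rho^n)^2+5L^2\eta^2\sigma^2(\tau-1).
\end{equation}
\end{theorem}
\begin{proof}
See Appendix \ref{appB}.
\end{proof}

\begin{remark}\label{rem}
In \cite{Liang}, the bound \eqref{orig} is printed without the expectation and with $F(\bw_T)$ in the initialization term. We have corrected both. Every hypothesis above is used in the appendix of \cite{Liang}. Its step (c) requires $L\eta\tau\le\frac12$, its step (d) is Assumption 3, and its step (g) applies the Lipschitz bound to the gradient of one loss $F$ shared by all clients. Appendix \ref{appC} shows that \eqref{orig} becomes false if either correction, or any of these hypotheses, is dropped.
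\end{remark}

\begin{remark}
Assumption 3 is restrictive for SFL-GA, because all clients share $\bg^c_{t,i}$. It is used only to bound $\E\|\be_t\|^2$. Without it, Jensen's inequality gives $\E\|\be_t\|^2\le\sigma^2/\tau$, so \eqref{main} still holds with $1$ in place of $\sum_n(\rho^n)^2$.
\end{remark}

\subsection{Proof Complexity and Scalability}
The proof in \cite{Liang} discards the negative squared norm of the mean direction at step (c). It must then bound the gradient error by the drift, the drift by the local gradients, and the local gradients by the drift again. It solves this loop by dividing by $1-2L^2\eta^2\tau(\tau-1)$ and substitutes back twice, which costs half of the descent term. Appendix \ref{appA} has no such loop.

The cancellation proofs \cite{Zhou,Huo,FedCOM} also avoid the loop, but they derive their estimates in expectation and assemble them afterwards. Here the inner product is never estimated, since it appears with opposite signs in the two inequalities. All that remains of the drift analysis is one use of Cauchy--Schwarz, in which each partial sum is compared with the sum over the whole round, so there are no nested sums to exchange. The dependence of later gradients on earlier noise needs no attention, because the local gradients have cancelled before expectations are taken. Bias and unequal weights require no further lemma.

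The speedup in the number of clients is retained. For $\rho^n=1/N$, $\eta=\sqrt{N/(\tau T)}$, and $T\ge4L^2N\tau$, the right side of \eqref{main} equals
\[
\frac{2(F(\bw_1)-F^*)+4L\sigma^2}{\sqrt{N\tau T}}
+\frac{4L^2\sigma^2N(\tau-1)}{\tau T}
+\frac2T\sum_{t=1}^T\Gamma(\phi_t(v)).
\]

\section{Conclusion}
We derived the convergence theorem of SFL-GA by adding two deterministic inequalities and taking expectations once. The resulting bound is at least as strong as the original in every term. Its dependence on the cutting point has the same form, so the resource management problem of \cite{Liang} can be based on it without change.

\appendices

\section{Proof of Lemma \ref{lem}}\label{appA}
Fix $t$ and omit it from $\bh,\bb,\bz,\be$. Put $\bu=\nabla F(\bw_t)$, $\bar\bh=\Av[\bh^n_i]$, and $H=\Av[\|\bh^n_i\|^2]$, so that $\|\bar\bh\|^2\le H$. By \eqref{update} and \eqref{errors},
\[
\bw_{t+1}-\bw_t=-\eta\tau(\bar\bh+\be),\qquad
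\bw^n_{t,i}-\bw_t=-\eta\Big(\sum_{j<i}\bh^n_j+\bz^n_i\Big).
\]
We bound both displacements by $\|\bx+\by\|^2\le\frac43\|\bx\|^2+4\|\by\|^2$, which is a rearrangement of $\|\bx-3\by\|^2\ge0$.

\emph{Global step.} Apply \eqref{descent} to $\bw_t$ and $\bw_{t+1}$, and multiply by $2/(\eta\tau)$. The quadratic term becomes $L\eta\tau\|\bar\bh+\be\|^2\le\frac23H+4L\eta\tau\|\be\|^2$. Thus
\begin{equation}\label{one}
2\langle\bu,\bar\bh\rangle-\tfrac23H\le
\frac{2\big(F(\bw_t)-F(\bw_{t+1})\big)}{\eta\tau}-2\langle\bu,\be\rangle+4L\eta\tau\|\be\|^2 .
\end{equation}

\emph{Local steps.} The Lipschitz bound and Cauchy--Schwarz give
\begin{align*}
\|\bu-\bh^n_i\|^2
&\le2\|\bb^n_i\|^2+2L^2\|\bw^n_{t,i}-\bw_t\|^2\\
&\le2\|\bb^n_i\|^2+8L^2\eta^2\|\bz^n_i\|^2+\tfrac83L^2\eta^2\,i\sum_{j<\tau}\|\bh^n_j\|^2 .
\end{align*}
Apply $\Av$. The left side becomes $\|\bu\|^2-2\langle\bu,\bar\bh\rangle+H$. Since $i$ has mean $(\tau-1)/2$, the last term becomes $\frac43L^2\eta^2\tau(\tau-1)H\le\frac13H$. Thus
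\begin{equation}\label{two}
\|\bu\|^2-2\langle\bu,\bar\bh\rangle+\tfrac23H\le
\Av\big[2\|\bb^n_i\|^2+8L^2\eta^2\|\bz^n_i\|^2\big].
\end{equation}
The sum of \eqref{one} and \eqref{two} is \eqref{round}. \hfill$\square$

\section{Proof of Theorem \ref{thm}}\label{appB}
Assumptions 1 and 2 make every iterate square integrable, so all terms of \eqref{round} are integrable. By Assumption 2, the vectors $\bg^n_{t,j}-\bh^n_{t,j}$ are martingale differences, and hence orthogonal for different $j$. Each has second moment at most $\sigma^2$, because the conditional mean minimizes the mean square error. Using Assumption 3 for the last bound, we get
\[
\E\langle\nabla F(\bw_t),\be_t\rangle=0,\qquad
\E\|\bz^n_{t,i}\|^2\le i\sigma^2,\qquad
\E\|\be_t\|^2\le\frac{\sigma^2}{\tau}\sum_{n=1}^N(\rho^n)^2 .
\]
With Assumption 4, the expectation of \eqref{round} therefore gives
\[
\E\|\nabla F(\bw_t)\|^2\le\frac{2\,\E[F(\bw_t)-F(\bw_{t+1})]}{\eta\tau}
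+4L\eta\sigma^2\sum_{n=1}^N(\rho^n)^2+2\Gamma(\phi_t(v))+4L^2\eta^2\sigma^2(\tau-1).
\]
Averaging over $t=1,\dots,T$ and using $F(\bw_{T+1})\ge F^*$ proves \eqref{main}. For $\tau\ge2$, the condition of \cite{Liang} implies $(L\eta\tau)^2\le2L^2\eta^2\tau(\tau-1)\le\frac15<\frac14$. So \eqref{main} applies under the conditions stated for \eqref{orig}, and it implies \eqref{orig} term by term. \hfill$\square$

\section{Examples for Remark \ref{rem}}\label{appC}
Each example drops one point of Remark \ref{rem} and violates the corresponding version of \eqref{orig}. The weights are equal, $\Gamma=0$, and only one coordinate $x$ affects the loss or is updated. Unless stated otherwise, $x$ is on the server side, $F(x)=Lx^2/2$, $\tau=1$, $L\eta=\frac1{10}$, and the gradients are exact, with $\sigma=0$.

\begin{enumerate}
\item \emph{$F(\bw_T)$ in place of $F(\bw_1)$.} Take $x_1\ne0$ and multiply the bound by $T$. The left side is at least $L^2x_1^2$, while the right side is $4F(x_T)/\eta$, which tends to $0$.

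\item \emph{No expectation.} Take $N=1$, $T=2$, and additive Gaussian gradient noise. The left side is an unbounded random variable, while the right side is a constant.

\item \emph{No limit on $\eta$ when $\tau=1$.} Take $\eta=2/L$ and $x_1\ne0$. Then $x_{t+1}=-x_t$. The left side equals $L^2x_1^2$, while the right side tends to $0$ as $T\to\infty$.

\item \emph{No Assumption 3.} Put $x$ on the client side, with common gradient $Lx_t\pm\sigma$, where $\sigma>0$ and the signs are fair and independent across rounds. Then $\E x_{t+1}^2=(1-L\eta)^2\E x_t^2+\eta^2\sigma^2$. The left side tends to $L\eta\sigma^2/(2-L\eta)$. The right side tends to $4L\eta\sigma^2/N$, which is smaller for $N\ge8$.

\item \emph{Bias and variance measured against different local losses.} Take $N=\tau=2$, with local losses $Lx^2/2+x$ and $Lx^2/4-x$. Their mean $F=3Lx^2/8$ is stationary only at $0$. A round is an affine contraction that maps $0$ to $L\eta^2/4$, so $x_t$ has a nonzero limit. The left side has a positive limit, while the right side tends to $0$.

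\item \emph{Inequality \eqref{descent} without the Lipschitz bound.} Let $F'$ be continuous, equal to $1$ on $[-3\eta,0]$, equal to $1-4x/\eta$ on $[0,\eta]$, and of slope $L$ elsewhere. Then $F$ is bounded below, and it satisfies \eqref{descent} because no slope of $F'$ exceeds $L$. Take $\tau=2$, $x_1=0$, and independent fair noises $\pm2$, so that $\sigma^2=4$.

From $0$, the first local step has mean direction $1$ and reaches $-3\eta$ or $\eta$. The second has mean direction $(1-3)/2=-1$. The mean displacement of a round started at $0$ is therefore zero. By the law of large numbers, continuity of $F'$, and induction on $t$, each $x_t$ tends to $0$ in probability as $N\to\infty$. By Fatou's lemma, the lower limit of the left side is at least $1$. The right side tends to $2(F(0)-F^*)/(\eta T)+\frac15$, which is below $1$ for large $T$.
\end{enumerate}

\end{document}
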